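# SHARP WORST-CASE BOUNDS FOR MULTI-COLOR RELAXATION WITH PARAMETERS IN [0,2]

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The multi-color m-step SSOR preconditioner is a product of sweeps, each relaxing one whole color with one parameter. We ask how good such a product can be when the sequence of colors and the parameters in $[0,2]$ are chosen freely in advance. For positive definite matrices with $c\ge3$ colors, unit diagonal and eigenvalues at least $\lambda$, the best worst-case condition number obtainable with $s$ sweeps is asymptotic to $(c-2)/(2s\lambda)$ as $s\to\infty$ and $s\lambda\to0$, with $c$ fixed. It is approached by overrelaxing with a parameter near 2 and taking the colors in a de Bruijn order. The lower bound also shows that, in the worst case, order $1/\lambda$ sweeps are needed to halve the error.

## 1. Introduction

Consider a symmetric and positive definite system of order $N$,

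$$Ku=f, \tag{1.1}$$

scaled to have unit diagonal. Suppose its unknowns are divided into $c$ colors, and distinct unknowns of the same color are uncoupled. Let $\mathcal K(c,\lambda)$ be the set of such matrices, of all orders, with eigenvalues at least $\lambda$. We write $|x|$ for the Euclidean norm and $\|x\|_K^2=(x,Kx)$.

Let $E_i$ be the coordinate projection onto color $i$. Relaxing that color multiplies the error by

$$C_i(\omega)=I-\omega E_iK,$$

which we call a *sweep*. Since $E_iKE_i=E_i$,

$$\|C_i(\omega)x\|_K^2=\|x\|_K^2-\omega(2-\omega)|E_iKx|^2. \tag{1.2}$$

Thus $[0,2]$ is the range of parameters for which a sweep never increases the error. A *schedule* of length $s$ is a sequence of colors $i_k$ and parameters $\omega_k\in[0,2]$. It may depend on $K$, but not on the iterates. Its iteration matrix and preconditioner are given by

$$G=C_{i_s}(\omega_s)\cdots C_{i_1}(\omega_1),\qquad M^{-1}K=I-G. \tag{1.3}$$

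Adams [1983] put m-step SSOR in this form, with $2m(c-1)+1$ sweeps carrying two different parameters. She showed that $m$ steps lower the condition number by at most a factor $m$, and conjectured that $\omega=1$ is a good choice when there are few colors. To gain more she took linear combinations of the steps, following Johnson, Micchelli, and Paul [1983]. With Chebyshev coefficients and fixed $c$, these give a condition number $1+O(1/(s^2\lambda))$.

Her factorization suggests a question: what is the best preconditioner that can be made from $s$ sweeps alone? For two colors, overrelaxation already gives a rate of convergence of order $\sqrt\lambda$ (Young [1971]). We show that for fixed $c\ge 3$ the best worst-case condition number is

$$(1+o(1))\,\frac{c-2}{2s\lambda}\qquad(s\to\infty,\ s\lambda\to0). \tag{1.4}$$

Section 2 proves the lower bound. Section 3 constructs schedules that attain it and compares them with SSOR. Earlier work is discussed after the corresponding results.

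## 2. A Lower Bound for Every Schedule

### 2.1. Choosing K

Fix $c\ge3$ and $0<\lambda<1$, and put

$$\theta=1-\lambda,\qquad \Lambda=\log(1/\theta),\qquad \gamma=\frac{2\Lambda}{c-2}.$$

Take a $c$-regular bipartite graph of girth greater than $2c/\lambda+4$, for example the bipartite double cover of a graph of Erdős and Sachs [1963]. Let it have $n$ vertices and $N=cn/2$ edges. By König's theorem the edges can be colored so that each of $c$ colors meets every vertex once. The unknowns are the edges. With $Y$ the unsigned $n\times N$ incidence matrix, set

$$K=\lambda I+\tfrac{\theta}{2}Y^TY=J^TJ,\qquad J=\begin{bmatrix}\sqrt{\theta/2}\;Y\\ \sqrt\lambda\;I\end{bmatrix}. \tag{2.1}$$

Then $K\in\mathcal K(c,\lambda)$, and $K$ has $2c-1$ nonzeros in each row. The eigenspace for $\lambda$ is $\ker Y$, of dimension at least $N-n=(c-2)n/2$.

The rows of $J$ are indexed by vertices and edges, which we call *sites*. The orthogonal matrix $H_i=I-2JE_iJ^T$ satisfies

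$$H_iJ=JC_i(2), \tag{2.2}$$

and it is the identity on the $n$-dimensional orthogonal complement of the range of $J$. For each edge $e=uv$ of color $i$, it acts on the sites $u,v,e$ by

$$\begin{bmatrix}\lambda&-\theta&-\eta\\-\theta&\lambda&-\eta\\-\eta&-\eta&1-2\lambda\end{bmatrix},\qquad \eta=\sqrt{2\lambda\theta}. \tag{2.3}$$

It fixes the edges of the other colors.

A word $i_1\cdots i_s$ is *reduced* if consecutive letters differ. Through Section 2.2 we fix a reduced word with $1\le s\le c/\lambda$ and write $H=H_{i_s}\cdots H_{i_1}$.

**Lemma 1.** *Let $v$ be a vertex. Both row $v$ and column $v$ of $H$ have the entry $(-\theta)^s$ at a vertex at distance $s$ from $v$, and vanish at vertices farther away. Consequently $|H_{vv}|\le\sqrt{2s\lambda}$.*

**Proof.** Place each edge site at the midpoint of its edge. A factor (2.3) moves a distance at most 1, with equality only through an entry $-\theta$. Distance $s$ is therefore reached only by following the colors $i_1,\dots,i_s$ from $v$. That walk is a shortest path, because the word is reduced and the girth is large. For the row, reverse the word. Since columns have unit length, $H_{vv}^2\le1-\theta^{2s}\le2s\lambda$. ∎

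### 2.2. A Trace Inequality

We need the determinantal form of Shearer's inequality (Chung, Graham, Frankl, and Shearer [1986]).

**Lemma 2.** *Let $\Sigma$ be a Hermitian positive definite matrix, and let each index belong to exactly two of the sets $S_1,\dots,S_r$. Then $(\det\Sigma)^2\le\prod_j\det\Sigma_{S_jS_j}$.*

**Proof.** For a unit vector $x$, Jensen's inequality gives $\log(x^*\Sigma x)\ge x^*(\log\Sigma)x$. Summing over an orthonormal eigenbasis of $\Sigma_{SS}$ gives $\log\det\Sigma_{SS}\ge\sum_{a\in S}(\log\Sigma)_{aa}$. Now sum over the sets. ∎

The main estimate is the following.

**Lemma 3.** *The diagonal entries of $H$ at the edges satisfy*

$$\sum_e(1-H_{ee})\le ns\Lambda. \tag{2.4}$$

**Proof.** We construct an analytic function $\phi$ on the unit disc with $|\phi|\ge1$. Its value at 0 will give the right side of (2.4), and its logarithmic derivative there will give the left side.

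*Step 1: a periodic problem on the tree.* Define the $H_i$ by (2.3) on the infinite colored $c$-regular tree. A *point* is a pair $(a,k)$, where $a$ is a site and $0\le k\le s$. For complex $|z|<1$, define $W$ on square-summable functions of points by

$$(W\xi)^k=H_{i_k}\xi^{k-1}\quad(1\le k\le s),\qquad (W\xi)^0=z\,\Pi\,\xi^s,$$

where $\Pi$ is the projection onto the edge sites. Then $\|W\|\le1$ and $\|W^{s+1}\|\le|z|$. The same bounds hold for the compression of $W$ to any set of points, so all Neumann series below converge and are analytic in $z$. Put

$$F=(I-W)^{-1},\qquad \Sigma=F+F^*-I=F(I-WW^*)F^*\ge0 .$$

For a finite set $S$ of points with complement $S'$, let

$$W_S=W_{SS}+W_{SS'}(I-W_{S'S'})^{-1}W_{S'S}.$$

Its entries are sums over paths that start in $S$ and stop at their first return to $S$. By the Schur complement formula, $F_{SS}=(I-W_S)^{-1}$. Hence $d(S)=\det F_{SS}$ is analytic and has no zeros. Also $\Sigma_{SS}=F_{SS}(I-W_SW_S^*)F_{SS}^*$, so $W_S$ is a contraction. Writing $\nu(A)=\det(I-AA^*)=\det(I-A^*A)$ for a square matrix $A$, we have

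$$\det\Sigma_{SS}=|d(S)|^2\,\nu(W_S). \tag{2.5}$$

*Step 2: three kinds of sets.* Fix a vertex $v$, and let color $i$ occur $s_i$ times in the word. Empty determinants are taken to be 1. Define

$$Q=\{(v,k):0\le k\le s\},\qquad Q_i^-=\{(v,k-1):i_k=i\},\qquad Q_i^+=\{(v,k):i_k=i\},$$

and $Q_i=Q_i^-\cup Q_i^+$. This union is disjoint because the word is reduced. Let $e=uv$ be the edge of color $i$ at $v$, and let $P_i$ be the union of $Q_i$ and the corresponding set at $u$.

A path from $Q_i^-$ either steps directly to $Q_i^+$ or enters the branch of the tree that begins with $e$. From that branch it can return to $v$ only in $Q_i^+$. No path leaves $(v,s)$ or enters $(v,0)$. Thus $W_Q$ consists of one $s_i\times s_i$ block $\Theta_i$ from $Q_i^-$ to $Q_i^+$ for each $i$.

A path from $Q_i^+$ stays on the $v$ side of $e$ until it returns to $Q_i$, which it does in $Q_i^-$. Thus $W_{Q_i}$ consists of $\Theta_i$ and a block $\Gamma_i$ from $Q_i^+$ to $Q_i^-$. By (2.5),

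$$\det\Sigma_{QQ}=|d(Q)|^2\prod_i\nu(\Theta_i),\qquad \det\Sigma_{Q_iQ_i}=|d(Q_i)|^2\,\nu(\Theta_i)\,\nu(\Gamma_i). \tag{2.6}$$

A color-preserving automorphism of the tree exchanges $u$ and $v$. Therefore $W_{P_i}$ maps its two plus sets to its two minus sets by $\Gamma_i\oplus\Gamma_i$. It maps the minus sets to the plus sets by a contraction

$$\begin{bmatrix}R_i&T_i\\T_i&R_i\end{bmatrix}, \tag{2.7}$$

arising from paths whose only intermediate site, if any, is $e$.

Let $Z$ be the $s_i\times s_i$ cyclic shift with its wrap-around entry replaced by $z$. From (2.3),

$$T_i=-\theta I+\eta^2Z\,(I-(1-2\lambda)Z)^{-1}=-\theta\,(I-Z)\,(I-(1-2\lambda)Z)^{-1},$$

and so

$$\det T_i=(-\theta)^{s_i}\,\frac{1-z}{1-(1-2\lambda)^{s_i}z}. \tag{2.8}$$

Eliminating the points at $u$ from $P_i$, by the quotient rule for Schur complements, gives

$$\Theta_i=R_i+T_i\Gamma_i(I-R_i\Gamma_i)^{-1}T_i,\qquad \det(I-R_i\Gamma_i)=\frac{d(Q_i)}{d(P_i)}.$$

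Given $x$, put $y=(I-R_i\Gamma_i)^{-1}T_ix$. The contraction (2.7) maps $(x,\Gamma_iy)$ to $(\Theta_ix,y)$. Hence $|x|^2-|\Theta_ix|^2\ge|y|^2-|\Gamma_iy|^2$. Taking determinants of these nonnegative forms in $x$, we obtain

$$\nu(\Theta_i)\ge\left|\frac{d(P_i)\det T_i}{d(Q_i)}\right|^2\nu(\Gamma_i). \tag{2.9}$$

*Step 3: the function $\phi$.* Define

$$\phi(z)=\frac1{d(Q)^2}\prod_{i=1}^c\frac{d(Q_i)^2}{d(P_i)\det T_i}.$$

It is analytic and has no zeros in the disc.

At $z=0$, $\Sigma_{QQ}$ is the Gram matrix of the rows $v$ of the products $H_{i_k}\cdots H_{i_1}$, $0\le k\le s$. These rows are independent by Lemma 1. The real-analytic function $\det\Sigma_{QQ}$ is therefore positive on a dense subset of the disc. On that subset every factor in (2.6) is positive.

Each point of $Q$ lies in exactly two of the sets $Q_1,\dots,Q_c,\{(v,0)\},\{(v,s)\}$. For the two singletons $W_S=0$, so $\Sigma_{SS}=1$. Lemma 2 and (2.6) give

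$$|d(Q)|^4\le\prod_i|d(Q_i)|^2\,\frac{\nu(\Gamma_i)}{\nu(\Theta_i)} .$$

Together with (2.9), this gives $|\phi|\ge1$ on the dense subset, and hence on the whole disc.

At $z=0$ every $W_S$ is strictly triangular in $k$, so $d(S)=1$ and $|\phi(0)|=\theta^{-s}$. Carathéodory's inequality states that an analytic function $\psi$ on the disc with $\operatorname{Re}\psi\ge0$ satisfies $|\psi'(0)|\le2\operatorname{Re}\psi(0)$. Applied to $\log\phi$, it gives

$$|\phi'(0)/\phi(0)|\le2s\Lambda. \tag{2.10}$$

*Step 4: the derivative.* A *circuit* is a sequence of points $(a_0,0),\dots,(a_s,s)$ in which $a_0=a_s$ is an edge and the weight $\prod_k(H_{i_k})_{a_ka_{k-1}}$ is nonzero. Let $L(S)$ be the total weight of the circuits that meet $S$. Then

$$(\log d(S))'(0)=\operatorname{tr}\big[(I-W_S(0))^{-1}W_S'(0)\big]=L(S). \tag{2.11}$$

Indeed, close up a circuit by the step from $(a_s,s)$ to $(a_0,0)$, which carries the factor $z$. If the circuit meets $S$, it splits uniquely into first-return paths, exactly one of which contains that step.

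The circuits meeting $v$ lie within distance $s$ of it. The numbers $L(Q)$, $L(Q_i)$ and $L(P_i)$ are therefore the same on the finite graph as on the tree.

On the finite graph, $\sum_eH_{ee}$ is the total weight of all circuits. A circuit that visits no vertex stays on one edge, and has weight $(1-2\lambda)^{s_i}$ if that edge has color $i$. The vertices visited by any other circuit span a subtree. Their number thus exceeds by one the number of edges with both ends visited. By inclusion and exclusion, the circuits visiting both ends of a given edge of color $i$ have total weight $2L(Q_i)-L(P_i)$. Hence

$$\sum_eH_{ee}=\frac n2\sum_i(1-2\lambda)^{s_i}+nL(Q)-\frac n2\sum_i\big(2L(Q_i)-L(P_i)\big).$$

By (2.8) and (2.11),

$$\frac{\phi'(0)}{\phi(0)}=-2L(Q)+\sum_i\big[2L(Q_i)-L(P_i)+1-(1-2\lambda)^{s_i}\big]=\frac2n\sum_e(1-H_{ee}).$$

Now (2.4) follows from (2.10). ∎

The product defining $\phi$ is of Bethe type; see Banks, Breuer, Garza-Vargas, Seelig, and Simon [2024] for such a formula for Jacobi matrices on trees. On a line, the inequality $|\phi|\ge1$ is analogous to the nonnegativity of the Lyapunov exponent in the formula of Thouless [1972]. Lemma 2 takes its place when the tree branches.

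### 2.3. Analysis of the Rate and the Condition Number

**Theorem 1.** *Let $c\ge3$ and $0<\lambda<1$, let $\gamma=\frac{2}{c-2}\log\frac1{1-\lambda}$, and let $K$ be the matrix (2.1). For every schedule of $s\ge1$ sweeps with parameters in $[0,2]$:*

*(1) $\|G\|_K\ge1-\gamma s$.*

*(2) The spectral radius satisfies $\rho(G)\ge1-90\gamma s$.*

*(3) If $M^{-1}$ is symmetric and positive definite, then*

$$\kappa(M^{-1}K)\ge\frac{1-\sqrt{2s\lambda}}{\gamma s}.$$

**Proof.** The statements are trivial for $s>c/\lambda$, so assume $s\le c/\lambda$. We have

$$C_i(\omega)=(1-\tfrac\omega2)I+\tfrac\omega2C_i(2),\qquad C_i(2)^2=I.$$

Hence $G=\mathbb E\,g$, where $g$ is the product of the matrices $C_i(2)$ along a random reduced word of length at most $s$. Let $H$ be the corresponding product of the $H_i$, and let $\tau$ be the probability that the word is nonempty.

To prove (1), let $x_j$ run through an orthonormal basis of $\ker Y$. The vector $Jx_j$ is supported on the edges, where it equals $\sqrt\lambda\,x_j$. The quadratic form of $I-H$ is nonnegative. By (2.2) and Lemma 3,

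$$\sum_j\frac{(x_j,K(I-G)x_j)}{(x_j,Kx_j)}\le\mathbb E\sum_e(1-H_{ee})\le\tau ns\Lambda .$$

There are at least $(c-2)n/2$ terms, so for some $j$,

$$\frac{(x_j,K(I-G)x_j)}{(x_j,Kx_j)}\le\tau\gamma s. \tag{2.12}$$

This gives (1).

To prove (2), consider a reduced word of length $t\le1/(25\gamma)$. Then $t\Lambda\le(c-2)/50$ and $\sqrt{2t\lambda}\le(c-2)/5$. By (2.2) and Lemmas 1 and 3,

$$\operatorname{tr}g=\operatorname{tr}H-n\ge N-n-nt\Lambda-n\sqrt{2t\lambda}\ge0.28\,(c-2)n\ge N/6.$$

We may assume $\gamma s\le1/25$. Put $k=\lfloor1/(25\gamma s)\rfloor\ge1/(50\gamma s)$. The matrix $G^k$ is an average of such $g$, so $\rho(G)^k\ge\operatorname{tr}(G^k)/N\ge1/6$. Therefore $\rho(G)\ge1-(\log6)/k\ge1-90\gamma s$.

To prove (3), note that $I-G$ is now self-adjoint in the $K$ inner product and that $\tau>0$. Its smallest eigenvalue is at most $\tau\gamma s$, by (2.12). Its largest eigenvalue equals that of the symmetric matrix $I-\mathbb EH$. By Lemma 1, this is at least $1-\mathbb EH_{vv}\ge\tau(1-\sqrt{2s\lambda})$. ∎

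In particular, halving every error takes at least $1/(2\gamma)\sim(c-2)/(4\lambda)$ sweeps. The proof of (1) also covers random schedules chosen independently of the iterates: some fixed $x\neq0$ has $\mathbb E\|Gx\|_K\ge(1-\gamma s)\|x\|_K$.

The worst-case examples of Oswald [1994], Sun and Ye [2016], and Xiao, Xiao, and Sun [2019] concern cyclic or symmetric orders. The lower bound of Lee and Sidford [2013] allows methods with memory, and so limits the rate only to order $\sqrt\lambda$. That faster rate is attained by relaxation alone under additional structure: two blocks (Young [1971], Peng and Yin [2024]), Stieltjes matrices (Kahan [1958]), or colorings equivalent to a favorable natural ordering (Adams and Jordan [1986]). Theorem 1 shows that three colors and five nonzeros per row are not enough structure.

## 3. Schedules That Attain the Bound

Now let $K$ be any matrix in $\mathcal K(c,\lambda)$, with $c\ge3$. Taking $\omega=1$ in (1.2) shows that $|E_iKx|\le\|x\|_K$. Hence $K\le cI$ and $\|E_iKE_j\|\le1$. Fix $0<\omega<2$, write $C_i=C_i(\omega)$, and put

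$$q=c-1,\qquad\sigma=\omega(2-\omega),\qquad\alpha=\frac{\omega}{c-\omega},\qquad\beta=\frac{q^2\alpha^2}{\sigma}.$$

Note that $\alpha$ increases to $2/(c-2)$ as $\omega\to2$.

### 3.1. Random Reduced Words

**Lemma 4.** *Let $V_i(x)=|x+\alpha E_iKx|^2+\beta\|x\|_K^2$. Then*

$$\frac1q\sum_{j\ne i}V_j(C_jx)=V_i(x)-2\alpha\|x\|_K^2-\alpha^2|E_iKx|^2. \tag{3.1}$$

**Proof.** Let $r=Kx$. Since $E_jKC_jx=(1-\omega)E_jr$ and $\omega+\alpha(\omega-1)=q\alpha$,

$$C_jx+\alpha E_jKC_jx=x-q\alpha E_jr. \tag{3.2}$$

By (1.2) and the choice of $\beta$, we get $V_j(C_jx)=|x|^2-2q\alpha(x,E_jr)+\beta\|x\|_K^2$. The average over $j\ne i$ is $|x|^2+2\alpha(x,E_ir)+(\beta-2\alpha)\|x\|_K^2$, which is the right side of (3.1). ∎

**Theorem 2.** *Let $K\in\mathcal K(c,\lambda)$, $c\ge3$, and $0<\omega<2$. Starting from any $i_0$, choose $i_k$ uniformly among the colors other than $i_{k-1}$, and set $x_k=C_{i_k}x_{k-1}$. Then*

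$$\mathbb E\|x_s\|_K^2\le6\exp(-\delta s)\,\|x_0\|_K^2,\qquad\delta=\frac{2\alpha\lambda}{1+(2\alpha+\beta)\lambda}.$$

*For fixed $c$ and $\omega=2-\sqrt\lambda$, we have $\delta=\frac{4\lambda}{c-2}\,(1-O(\sqrt\lambda))$.*

**Proof.** By the Cauchy–Schwarz inequality and $\lambda|x|^2\le\|x\|_K^2$,

$$V_i(x)\le\Big(\frac1{2\alpha\lambda}+1+\frac\beta{2\alpha}\Big)\big(2\alpha\|x\|_K^2+\alpha^2|E_iKx|^2\big).$$

The first factor is $1/\delta$. Put $v_k=\mathbb EV_{i_k}(x_k)$. Then $v_0\le\delta^{-1}(2\alpha+\alpha^2)\|x_0\|_K^2$, and (3.1) gives

$$v_{k+1}\le(1-\delta)v_k,\qquad 2\alpha\,\mathbb E\|x_k\|_K^2\le v_k-v_{k+1}.$$

Let $j=\lfloor1/\delta\rfloor$. Since $\|x_k\|_K$ never increases, the claim is trivial for $s<j$. Otherwise, summing over $s-j\le k\le s$ gives $2\alpha(j+1)\,\mathbb E\|x_s\|_K^2\le v_{s-j}$. Hence

$$\mathbb E\|x_s\|_K^2\le(1+\alpha/2)\exp(1-\delta s)\,\|x_0\|_K^2,$$

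and $\alpha<2$. For $\omega=2-\sqrt\lambda$ we have $\alpha=2/(c-2)-O(\sqrt\lambda)$ and $\beta=O(\lambda^{-1/2})$. ∎

Independent sampling was analyzed by Leventhal and Lewis [2010], and shuffled orders by Oswald and Zhou [2015]. The idea of adding a Euclidean term to the energy is taken from Nesterov [2012], whose bound for independently chosen blocks and $\omega=1$ has $\delta\sim2\lambda/c$. The correction $\alpha E_iKx$ in $V_i$ exploits the rule against repeating a color. Such a rule is also known to speed up random walks (Alon, Benjamini, Lubetzky, and Sodin [2007]).

### 3.2. A Fixed m-Step Preconditioner

The conjugate gradient method needs one symmetric operator that works for all vectors. To obtain it, we first show that a long reduced word usually acts like a scalar on slowly converging vectors. Below, $A$ denotes constants depending only on $c$ and $\omega$, while $A_\ell$ may also depend on $\ell$.

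**Lemma 5.** *Let $i_1\cdots i_\ell$ be a uniformly random reduced word, and define $B$ by $C_{i_\ell}\cdots C_{i_1}=I-BK$. For every $y$,*

$$\mathbb E|By-\alpha\ell y|^2+\mathbb E|B^Ty-\alpha\ell y|^2\le A\ell|y|^2+A_\ell|Ky|^2.$$

**Proof.** Reversing the word replaces $B$ by $B^T$, so it suffices to treat $B^T$. Extend the word by a uniform letter $i_0\ne i_1$. Put

$$X_k=C_{i_1}\cdots C_{i_k},\qquad D_k=qE_{i_k}+E_{i_{k-1}}-I.$$

For $x_k=C_{i_k}x_{k-1}$, the residuals satisfy $r_k=Kx_k=X_k^Tr_0$. By (3.2), the vectors $w_k=x_k+\alpha E_{i_k}r_k$ satisfy $w_{k-1}-w_k=\alpha(I+D_k)r_{k-1}$. Sum over $k$, use $x_0-x_\ell=Br_0$, and transpose. The result is

$$\alpha^{-1}B^T-\ell I=\sum_{k=1}^\ell(X_{k-1}-I)+\sum_{k=1}^\ell X_{k-1}D_k-E_{i_0}+X_\ell E_{i_\ell}. \tag{3.3}$$

Since $X_k-I=-\omega\sum_{j\le k}X_{j-1}E_{i_j}K$, the first sum applied to $y$ has norm at most $A_\ell|Ky|$.

Next, $V_i(x)\le A|x|^2$ and $|x|\le(1+\alpha/\sqrt\beta)\,V_i(x)^{1/2}$. By Lemma 4, sweeps along a random reduced word therefore increase the mean square Euclidean norm by at most a factor $A$. Conditionally on $i_{k-1}$ and $i_k$, the earlier letters read backward form such a word. Hence

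$$\mathbb E|X_{k-1}D_ky|^2\le A|y|^2,\qquad \mathbb E|X_\ell E_{i_\ell}y|^2\le A|y|^2 .$$

Finally, $D_k$ has mean zero given $i_0,\dots,i_{k-1}$. The terms of the second sum in (3.3), applied to $y$, are thus orthogonal in mean square. Together they contribute at most $A\ell|y|^2$. ∎

For $\ell\ge2$ there is a word, of length $p=cq^{\ell-1}+\ell-1$, that contains each reduced word of length $\ell$ exactly once as a block of consecutive letters. As in de Bruijn [1946], regard the reduced words of length $\ell$ as arcs between those of length $\ell-1$. This digraph is strongly connected, and all its in-degrees and out-degrees equal $q$. An Euler circuit gives the required word.

Let $U$ be the product of the sweeps along this word. Let $G$ be the product along the word followed by its reversal.

**Theorem 3.** *For every $c\ge3$ and $\varepsilon>0$ there are $\omega\in(0,2)$, $\ell$, and $\lambda_0>0$ such that, for all $\lambda\le\lambda_0$ and $K\in\mathcal K(c,\lambda)$,*

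$$\rho(G)=\|U\|_K^2\le1-\frac{4p\lambda}{c-2+\varepsilon}. \tag{3.4}$$

*For every $m\ge1$, the preconditioner defined by $M_m^{-1}K=I-G^m$ uses $s=2pm$ sweeps, is symmetric and positive definite, and satisfies*

$$\kappa(M_m^{-1}K)\le1+\frac{c-2+\varepsilon}{2s\lambda}. \tag{3.5}$$

**Proof.** Choose $\omega$ with $\alpha>2/(c-2+\varepsilon)$. For the moment fix $\ell$. The symbol $o(1)$ refers to $\lambda\to0$, uniformly in $K$ and in the starting vector.

Let $\|x_0\|_K=1$, let $x_k$ be the iterates along the word, and put $r_k=Kx_k$ and $h_k=E_{i_k}r_{k-1}$. The total loss is

$$\Delta=1-\|Ux_0\|_K^2=\sigma\sum_{k=1}^p|h_k|^2.$$

We must bound it below, and may assume $\Delta\le2\alpha p\lambda$. Since $\|x_k-x_{k-1}\|_K=\omega|h_k|$, we then have $\|x_k-x_0\|_K=o(1)$ for all $k$. The vector $y=\lambda x_0$ therefore satisfies

$$|y|^2\le\lambda,\qquad|Ky|^2\le c\lambda^2,\qquad(r_k,y)=\lambda(1+o(1)). \tag{3.6}$$

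Consider the window of sweeps $k+1,\dots,k+\ell$, with product $I-B_kK$. Its loss is $\Delta_k=(r_k,\bar B_kr_k)$, where $\bar B_k=B_k+B_k^T-B_k^TKB_k$ is positive semidefinite by (1.2). Since $r_{k+\ell}=r_k-KB_kr_k$,

$$\Delta_k\ge2(r_k,\bar B_ky)-(y,\bar B_ky)\ge2(r_{k+\ell}-y,B_ky)+2(r_k,B_k^Ty).$$

Write $B_ky=\alpha\ell y+a_k$ and $B_k^Ty=\alpha\ell y+a_k'$. By (3.6),

$$\Delta_k\ge2\alpha\ell\lambda(1-o(1))-2(|r_{k+\ell}|+|y|)\,|a_k|-2|r_k|\,|a_k'|. \tag{3.7}$$

Each reduced word occupies exactly one window, so Lemma 5 gives

$$\sum_k(|a_k|^2+|a_k'|^2)\le Ap\ell\lambda(1+o(1)). \tag{3.8}$$

Let $b=\lfloor\ell^{1/3}\rfloor$. Call a window *good* if every color occurs among its first $b$ letters and also among its last $b$ letters. At most a fraction $2c(1-1/q)^{b-1}$ of the windows are not good. The number of good windows is thus $\chi_\ell\,p$, where $\chi_\ell\to1$ as $\ell\to\infty$.

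If color $i$ first occurs in a good window at sweep $j$, then

$$E_ir_k=h_j+\omega\sum_{k<t<j}E_iKh_t,\qquad\text{so}\qquad|E_ir_k|\le2\sum_{t=k+1}^{k+b}|h_t|.$$

If it last occurs at sweep $j$, then $E_ir_{k+\ell}=(1-\omega)h_j-\omega\sum_{j<t\le k+\ell}E_iKh_t$. This gives the same bound in terms of the last $b$ sweeps. Squaring and summing,

$$\sum_{\text{good }k}(|r_k|^2+|r_{k+\ell}|^2)\le8cb^2\Delta/\sigma\le Ab^2p\lambda. \tag{3.9}$$

Each sweep lies in at most $\ell$ windows, so $\sum_k\Delta_k\le\ell\Delta$. Sum (3.7) over the good windows, and apply the Cauchy–Schwarz inequality with (3.8) and (3.9). We obtain

$$\frac{\Delta}{2\alpha p\lambda}\ge\chi_\ell-\frac{Ab}{\sqrt\ell}-o(1).$$

Choose first $\ell$ large and then $\lambda_0$ small, so that the right side exceeds $2/(\alpha(c-2+\varepsilon))$. This proves the bound on $\|U\|_K^2$.

Each sweep is self-adjoint in the $K$ inner product, so $G$ is the product of the $K$-adjoint of $U$ with $U$. Its eigenvalues are nonnegative, and the largest is $\|U\|_K^2$. This gives (3.4), and shows that $M_m$ is symmetric and positive definite. With $t=2s\lambda/(c-2+\varepsilon)$, the eigenvalues of $I-G^m$ lie in $[1-e^{-t},1]$. Since $1/(1-e^{-t})\le1+1/t$, (3.5) follows. ∎

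**Corollary.** *Fix $c\ge3$, and set $\kappa=\infty$ when $M^{-1}$ is not symmetric and positive definite. As $s\to\infty$ and $s\lambda\to0$,*

$$\inf_{\text{schedules}}\ \sup_{K\in\mathcal K(c,\lambda)}\kappa(M^{-1}K)=(1+o(1))\,\frac{c-2}{2s\lambda},$$

*where the schedules have at most $s$ sweeps and parameters in $[0,2]$. The same holds with the infimum and supremum interchanged.*

**Proof.** Theorem 1(3) gives one matrix for all schedules. Theorem 3, with $m=\lfloor s/(2p)\rfloor$, gives one schedule for all matrices, and $\varepsilon$ is arbitrary. ∎

### 3.3. Comparison with SSOR

No choice of $\omega$ lets SSOR attain the rate in (3.4). Take the $c\times c$ matrix with unit diagonal and all other entries $1-\lambda$, as in Sun and Ye [2016]. Write $K=I-L-L^T$, with $L$ strictly lower triangular, and put $t=(2-\omega)/\omega$. The SSOR preconditioner satisfies

$$(x,Mx)=\frac{|tx+(I-2L^T)x|^2}{4t}\ge\tfrac12\,|x|\,|(I-2L^T)x|.$$

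The skew matrix $L-L^T$ has largest singular value $(1-\lambda)\cot(\pi/2c)$, attained on a plane. That plane contains a unit vector $x$ with zero sum. For this vector $Kx=\lambda x$ and $(I-2L^T)x=\lambda x+(L-L^T)x$. Hence, for every $0<\omega<2$,

$$1-\rho(G_{\rm SSOR})\le\frac{2\lambda\tan(\pi/2c)}{1-\lambda}.$$

With adjacent sweeps merged as in Adams [1983], each further SSOR step costs $2(c-1)$ sweeps. Table I gives the resulting comparison.

**Table I.** Worst-case rate per sweep, divided by $\lambda$, as $\lambda\to0$

| $c$ | SSOR, best $\omega$ (upper bound) | Theorem 3, as $\varepsilon\to0$ | Ratio |
|---|---|---|---|
| 3 | 0.289 | 2 | 6.9 |
| 4 | 0.139 | 1 | 7.2 |
| 6 | 0.054 | 0.5 | 9.3 |

## 4. Summary and Conclusions

For $c\ge3$ colors and parameters in $[0,2]$, the best worst-case condition number obtainable from $s$ sweeps is asymptotic to $(c-2)/(2s\lambda)$ in the range $1\ll s\ll1/\lambda$. To leading order, tuning the schedule to the matrix does not improve this guarantee. The optimum is approached with a single parameter near 2 and an order that differs from that of SSOR. Overrelaxation is therefore useful even with three colors. It cannot, however, reproduce the quadratic gain of the parametrized m-step method.

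The results have limits. The matrix in Theorem 1 has order exponentially large in $1/\lambda$, so the theorem concerns guarantees that are independent of the order, rather than any particular grid problem. It does not cover parameters outside $[0,2]$, parameters that vary within a color, or schedules that depend on the iterates. The constant 90 in the spectral radius bound has not been optimized. Finally, the word in Theorem 3 is very long when $\varepsilon$ is small, and short words that come close to the optimum remain to be found.
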